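# Flattest, fastest: the convergence time of momentum SGD out of equilibrium

Claude

*Autonomous unpublished manuscript*

## Abstract

Near a manifold of minimizers, SGD with learning rate $\eta$, momentum $\beta$ and noise strength $\epsilon$ has two timescales, $\tau_1=1/(1-\beta)$ and $\tau_2=(1-\beta)^2/(\eta\epsilon)^2$. Cowsik, Can and Glorioso argued that the longer one is the convergence time. We prove that the total variation mixing time of the discrete algorithm on a compact manifold of minimizers is $\Theta(\tau_1+\tau_2)$, with no logarithmic loss, whichever timescale dominates. The noise may be any state-dependent sub-Gaussian field, such as minibatch or label noise, plus an arbitrarily small fixed isotropic Gaussian component. Such noise drives the algorithm out of equilibrium, so no Gibbs measure is available. We assume neither convexity nor any non-resonance condition. For label noise we also identify the limiting law. As a result, $O((\eta\epsilon)^{-2/3})$ steps suffice to find the *globally* flattest point of the manifold, while SGD without momentum needs $\Omega((\eta\epsilon)^{-2})$ steps to travel any fixed distance along it.

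## 1 Introduction

An overparametrized model has a whole manifold of minimizers. Stochastic gradient descent (SGD) keeps moving along this manifold after the loss has converged, and the place where it settles is its implicit bias. This phase of training is slow. It takes of order $\eta^{-2}$ steps (Blanc et al., 2020; Li et al., 2022).

Cowsik, Can and Glorioso (2022) proposed to shorten it with momentum. They identified the timescales
$$\tau_1=\frac1{1-\beta},\qquad \tau_2=\frac{(1-\beta)^2}{\eta^2\epsilon^2},\tag{1}$$
argued that convergence takes $\max(\tau_1,\tau_2)$ steps, and deduced the rule $1-\beta\sim\eta^{2/3}$. Their theorem sends $\epsilon\to0$ first, which forces $\tau_2/\tau_1\to\infty$. It therefore covers neither the proposed optimum nor anything beyond it.

There are two obstacles to a proof. When $\tau_1\gtrsim\tau_2$, the weights no longer follow a diffusion on the manifold, so the usual limit theorems do not apply. Also, SGD noise is anisotropic and depends on the weights, while the friction $1-\beta$ is a scalar. The long-time law is then not a Gibbs measure, and the sharp convergence theory for Langevin dynamics does not apply either. This paper overcomes both obstacles.

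**Notation.** $\Gamma\subset\mathbb R^D$ is the manifold of minimizers. $P_L$ and $P_T$ project onto its tangent and normal spaces. $H$ is the Hessian of the loss, $H^\dagger$ its pseudoinverse, and $\det' H$ the product of its nonzero eigenvalues. The *overlap* of two probability laws is one minus their total variation distance. We write $\asymp$ for equality up to constant factors, and $\tau=\tau_1+\tau_2$.

### 1.1 Heuristic Explanation of the Two Regimes

We study the iteration
$$\pi_{k+1}=\beta\pi_k-\nabla L(w_k)+\epsilon\,\big(G_k(w_k)+s\,\xi_k\big),\qquad w_{k+1}=w_k+\eta\pi_{k+1}.\tag{2}$$
Here $G_k$ is the stochastic gradient noise, $\xi_k$ is standard Gaussian, and $s>0$ is fixed.

Each step injects energy of order $\eta\epsilon^2$ and dissipates a fraction of order $1-\beta$ of the kinetic energy. The energy $L+\frac\eta2|\pi|^2$ thus settles near the *temperature* $T=\eta\epsilon^2/(1-\beta)$. The weights move a distance $\sqrt{\eta T}$ per step, and friction erases their velocity in $\tau_1$ steps. Their mean free path is $\ell=\tau_1\sqrt{\eta T}=(\tau_1/\tau_2)^{1/2}$.

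If $\ell\ll1$, the motion along $\Gamma$ is a random walk, which needs $\tau_1/\ell^2=\tau_2$ steps to cross the manifold. If $\ell\gg1$, the weights cross the manifold many times before friction matters. Their motion is nearly Hamiltonian and exchanges energy with fast transverse oscillations. It may be integrable, resonant or chaotic. We must show that $O(\tau_1)$ steps suffice in every case.

### 1.2 Comparison with an Equilibrium Chain

Replace the scalar friction by one proportional to the noise covariance. This restores a Gibbs measure, up to a small error. Over $O(\tau_1)$ steps the replacement costs only a bounded relative entropy, however far the weights travel. So if two runs of the modified chain overlap, two runs of (2) overlap as well.

This comparison leaves no room for a logarithm in the mixing time of the modified chain, because its cost is exponentiated. We prove a smoothing estimate across all length scales, which bounds the entropy by a constant after $O(\tau_1)$ steps from a single point. Force balance then identifies the law as Gibbs. When $\ell\ll1$, we first steer the two runs close together, again at bounded cost.

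The **main contributions** are:

1. Matching upper and lower bounds on the mixing time of (2), uniform in $\eta$, $\beta$ and $\epsilon$ (Theorem 3.4).
2. The convergence exponent $\max(\gamma,2-2\gamma)$ for $1-\beta\asymp\eta^\gamma$ and every $\gamma\in[0,1)$ (Corollary 3.5).
3. The limiting law under label noise, and convergence to the globally flattest minimum at the accelerated rate (Theorem 3.6 and Corollary 3.7).

## 2 Related Works

**Implicit regularization and momentum.** Label noise drives SGD towards stationary points of $\operatorname{tr}H$ (Blanc et al., 2020; Damian et al., 2021). Li et al. (2022) derived the limiting diffusion on $\Gamma$ from the theory of Katzenberger (1991). Cowsik et al. (2022) added momentum in the small-noise limit. Wang et al. (2024) showed that momentum only rescales time when, in our notation, $\gamma<1/2$. Lu et al. (2026) study a different benefit of momentum, the larger stable learning rate in a river-valley landscape.

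**Langevin dynamics.** For overdamped dynamics with isotropic noise and a compact manifold of minimizers, Gong et al. (2025) obtain convergence time $\tilde O(1/T)$. For convex potentials, momentum gives a square-root speedup in continuous time (Cao et al., 2023), and Altschuler et al. (2025) obtain acceleration in discrete time. Nonconvex bounds (Eberle et al., 2019; Cao et al., 2023) deteriorate with the curvature of $L/T$, which is unbounded here as $T\to0$. All these results concern Gibbs targets.

**Dynamics out of equilibrium.** Iacobucci et al. (2019) obtain convergence rates for weak nonequilibrium forcing. Bedrossian and Liss (2021) obtain optimal rates for a fixed conservative system with weak damping and noise. In our problem the departure from equilibrium is of order one, time is discrete, and the conservative dynamics itself becomes singular.

**Techniques.** Matching friction to gradient noise is the idea behind stochastic gradient Hamiltonian Monte Carlo (Chen et al., 2014). We use it only inside the proof. Coupling through controls of bounded cost follows Hairer et al. (2011). Our smoothing lemma is a velocity averaging estimate (Bouchut, 2002), proved by the approximation method of Fournier and Printems (2010) and Debussche and Romito (2014). We combine it with dissipation in the manner of Nash (1958).

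## 3 Theoretical Results

### 3.1 General setup

**Assumption 3.1.** $\Gamma$ is a compact connected smooth submanifold without boundary, of dimension $1\le M<D$. The loss $L$ is smooth near $\Gamma$. On $\Gamma$ we have $L=0$ and $\nabla L=0$, and $H$ is positive semidefinite of rank $D-M$.

**Assumption 3.2.** The $G_k$ are i.i.d. centered random vector fields, independent of the i.i.d. standard Gaussians $\xi_k$. Near $\Gamma$,
$$|G_k(w)|\le\Xi_k,\qquad |G_k(w)-G_k(w')|\le\Xi_k|w-w'|,$$
where $\mathbb E\exp(\Xi_k^2/\Xi^2)\le2$ for a constant $\Xi$.

This covers minibatch and label noise for smooth models. It also covers Gaussian noise with any Lipschitz, uniformly positive definite covariance.

Fix a sufficiently small tubular neighborhood $\mathcal O$ of $\Gamma$. For a state $x=(w,\pi)$ with $w\in\mathcal O$, set
$$\mathcal E(x)=\frac{L(w)+\frac\eta2|\pi|^2}{T},\qquad T_*=\frac{\eta\epsilon^2}{1-\beta}+\frac{\eta^4\epsilon^2}{(1-\beta)^3}.$$
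The first term of $T_*$ is the temperature. The second compares the discretization error in the energy with the friction. We call $\eta>0$, $\beta\in[0,1)$ and $\epsilon\in(0,1]$ *admissible* if $\eta\le c_0$ and $T_*\le c_0$. Let $P^k_x$ be the law of the state after $k$ steps from $x$.

**Definition 3.3.** The mixing time $t_{\rm mix}$ is the least $k$ such that $\|P^k_x-P^k_{x'}\|_{\rm TV}\le\frac14$ whenever $\mathcal E(x),\mathcal E(x')\le1$.

### 3.2 The mixing time of momentum SGD

**Theorem 3.4.** *Under Assumptions 3.1 and 3.2 there are $c_0,c,C>0$, depending only on $L$, $\mathcal O$, $s$ and $\Xi$, such that for all admissible hyperparameters*
$$c\,(\tau_1+\tau_2)\le t_{\rm mix}\le C\,(\tau_1+\tau_2).\tag{3}$$
*Moreover, if $\mathcal E(x),\mathcal E(x')\le c/T_*$, then for all $k$*
$$\|P^k_x-P^k_{x'}\|_{\rm TV}\le C\big(1+\mathcal E(x)+\mathcal E(x')\big)e^{-ck/\tau}+Ce^{-c/T_*}.\tag{4}$$

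The proof occupies Appendices A–E. Nothing is assumed away from $\Gamma$, and the last term of (4) accounts for the chance of escape.

The hypothesis $s>0$ cannot simply be dropped. With pure label noise, fixed $\beta$ and $\eta\to0$, the motion on the timescale $\tau_2$ is the gradient flow of $\operatorname{tr}H$. Runs started at two different critical points then stay apart.

### 3.3 Optimal momentum scaling

Substituting (1) in (3) gives the following.

**Corollary 3.5.**

1. *If $\epsilon$ is fixed and $1-\beta\asymp\eta^\gamma$ with $0\le\gamma<1$, then $t_{\rm mix}\asymp\eta^{-\max(\gamma,\,2-2\gamma)}$ as $\eta\to0$.*
2. *For small $\eta$ and any $\epsilon\le1$, the least mixing time over admissible $\beta$ is of order $(\eta\epsilon)^{-2/3}$. This order is attained exactly when $1-\beta\asymp(\eta\epsilon)^{2/3}$.*

Part 1 is the whole curve predicted in Figure 1(a) of Cowsik et al. (2022). Part 2 gives a gain that no admissible learning rate reproduces without momentum. As $\epsilon\to0$, every such choice needs $\Omega(\epsilon^{-2})$ steps, while momentum needs $O(\epsilon^{-2/3})$.

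### 3.4 A solvable example: label noise

Label noise has covariance proportional to the Hessian on $\Gamma$. We normalize it so that $\operatorname{Cov}G_k=H$ there.

**Theorem 3.6.** *Suppose in addition that $\operatorname{Cov}G_k=H$ on $\Gamma$. Take a sequence of hyperparameters with $\epsilon\le1$, $\eta\to0$ and $(\eta\epsilon)^{2/3}\ll1-\beta\ll\eta^{1/2}$. Take initial states with $\mathcal E\le1$, and times with $\tau\ll k\le\tau e^{c/T_*}$, where $c>0$ is a small constant. Then $w_k$ converges in law to the probability measure on $\Gamma$*
$$\nu_s(dy)\ \propto\ \big(\det{}'H(y)\big)^{-1/2}\exp\Big(-\frac{\operatorname{tr}H(y)}{2s^2}\Big)\,\mathrm{vol}(dy).\tag{5}$$

**Corollary 3.7.** *For label noise and any $\varepsilon>0$, there are $s,C_0,C_1,\eta_0>0$ with the following property. Let $\eta\le\eta_0$, $\epsilon\le1$ and $1-\beta=C_0(\eta\epsilon)^{2/3}$, and start from any state with $\mathcal E\le1$. After $\lceil C_1(\eta\epsilon)^{-2/3}\rceil$ steps, with probability at least $1-\varepsilon$, the weights are within $\varepsilon$ of a global minimizer of $\operatorname{tr}H$ on $\Gamma$.*

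The sharpness $\operatorname{tr}H$ may have any number of local minima, and Hessian eigenvalues may cross. Both results are proved in Appendix F. For comparison, Appendix E shows that with $\beta=0$ the weights need $\Omega((\eta\epsilon)^{-2})$ steps to move a fixed distance.

## 4 Conclusion

The two timescales of momentum SGD determine its mixing time, including where they meet and beyond, and for noise far from equilibrium. With label noise and a small isotropic perturbation, the two-thirds scaling finds the flattest point of the whole manifold.

Our bounds are sharp in the hyperparameters, but their dependence on the loss, the dimension and $s$ is not explicit. They require a compact manifold and do not cover $s=0$. It remains open when heavy momentum alone makes pure label noise mix in $O(\tau_1)$ steps.

## A Rescaling, controls and energy

Constants never depend on the hyperparameters. We decrease $c_0$ whenever needed.

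Let $\chi$ be a cutoff supported near $\Gamma$ and equal to $1$ on $\mathcal O$. Replace $L$ by $\chi L+(1-\chi)(1+|w|^2)$ and $G_k$ by $\chi G_k$. The chain is unchanged until it leaves $\mathcal O$, an event we account for in Appendix E. Now Assumption 3.2 holds globally, $L\asymp\operatorname{dist}(\cdot,\Gamma)^2$, the second and third derivatives of $L$ are bounded, and $|\nabla L|^2\le CL$.

Let $\Phi(w)$ be a measurable choice of nearest point of $\Gamma$. For $w\in\mathcal O$ and all $w'\in\mathbb R^D$,
$$|\Phi(w')-\Phi(w)-\partial\Phi(w)(w'-w)|\le C|w'-w|^2,\qquad |\partial\Phi(w)\nabla L(w)|\le CL(w).\tag{6}$$
The second bound holds because $\partial\Phi(w)$ annihilates the normal space at $\Phi(w)$. On $\mathcal O$ we also have $L\le C|\nabla L|^2$.

Set
$$b=1-\beta,\quad h=\sqrt\eta,\quad\theta=\sqrt T,\quad\delta=h\theta,\quad v=h\pi/\theta,\quad U=L/\theta^2,\quad g=\nabla L/\theta,$$
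and let $Q=1+U+|v|^2$ and $N_k=G_k(w_k)+s\xi_k$. Then (2) is the case $u_k=0$ of
$$v_{k+1}=\beta v_k-hg(w_k)+\sqrt b\,N_k+u_k,\qquad w_{k+1}=w_k+\delta v_{k+1}.\tag{7}$$
We use the derived scales
$$\ell=\delta/b,\qquad a=\delta^2/b=1/\tau_2,\qquad q=\min(1,h/b),\qquad r=q^2b,\qquad\lambda=\max(\ell,\theta).$$
Here $r$ is the transverse relaxation rate and $\lambda$ is the distance covered in $1/r$ steps. Since $T_*=\theta^2+h^4\ell^2$, substitution gives
$$\ell=q\lambda,\qquad a=\lambda^2r,\qquad h^3\theta\le b\sqrt{T_*},\qquad T_*\le2\lambda^2,\qquad1\le r\tau\le3/T_*.\tag{8}$$

A *control* is a sequence $u_k$ of functions of $(G_j)_{j\le k}$ and $(\xi_j)_{j<k}$. Its *cost* up to time $n$ is $(2s^2b)^{-1}\sum_{k<n}\mathbb E|u_k|^2$.

**Lemma A.1.** *Suppose two controlled chains have cost at most $K$, and their laws at time $n$ have overlap at least $p$. Then the uncontrolled chains with the same initial states have overlap at least $e^{-2(K+1)/p}$ at all times from $n$ on.*

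*Proof.* A control shifts $\xi_k$ by $u_k/(s\sqrt b)$. By the chain rule and data processing, the controlled law $\tilde\rho$ has relative entropy at most $K$ with respect to the uncontrolled law $\rho$. Hence $\tilde\rho(\mathcal A)\log(1/\rho(\mathcal A))\le K+1$ for every set $\mathcal A$.

The overlap of $\rho$ and $\rho'$ equals $\inf_{\mathcal A}[\rho(\mathcal A)+\rho'(\mathcal A^c)]$. For each $\mathcal A$, either $\tilde\rho(\mathcal A)\ge p/2$ or $\tilde\rho'(\mathcal A^c)\ge p/2$, which gives the bound at time $n$. Overlap cannot decrease under a Markov kernel. ∎

Write $\mathbb E_k$ for expectation given the noise before step $k$.

**Lemma A.2.** *There are $c_1,\alpha>0$ and a function $W\asymp1+U+q^2|v|^2$ with the following property. Suppose $u_k$ is determined before step $k$ and $|u_k|^2\le rb$. If $W_k\le c_1/T_*$, then $w_k\in\mathcal O$ and*
$$\mathbb E_kW_{k+1}\le W_k-crQ_k+Cr,\qquad \mathbb E_ke^{\alpha W_{k+1}}\le(1-r/2)e^{\alpha W_k}+Cr.\tag{9}$$
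*Consequently, for $R\le c_1/T_*$,*
$$\mathbb P\big(\max_{j\le k}W_j>R\big)\le e^{-\alpha R}\big(e^{\alpha W_0}+Crk\big).\tag{10}$$

*Proof.* Let primes denote the next step. Write $v'=v^\circ+\mathsf n$, with $v^\circ=\beta v-hg$ and $\mathsf n=\sqrt bN+u$. We have $g'=g+h\bar Hv'$, where $\bar H$ is the Hessian averaged along the step. The trapezoid rule gives
$$U'-U=\tfrac h2v'\cdot(g+g')+\mathsf e,\qquad|\mathsf e|\le C\min(h^3\theta|v'|^3,\ h^2|v'|^2).\tag{11}$$
Take $W=1+U+\frac A2|v|^2+B\,v\cdot g$ and $\mathsf m=(h+B)g+Av^\circ$. Expanding,
$$\begin{aligned}W'-W={}&-\tfrac A2(1-\beta^2)|v|^2-h\big(h+B-\tfrac{Ah}2\big)|g|^2+\big(\beta h(1-A)-bB\big)v\cdot g\\&+h\big(B+\tfrac h2\big)v'\cdot\bar Hv'+\mathsf e+\mathsf n\cdot\mathsf m+\tfrac A2|\mathsf n|^2.\end{aligned}\tag{12}$$
Let $K$ be a large constant.

If $b\ge Kh$, take $A=K^2q^2/2$ and $B=\beta(1-A)q$. The cross term vanishes. The first two terms sum to at most $-K^2r|v|^2/4-r|g|^2/2$. The Hessian term and $\mathsf e$ are at most $Cr(|v|^2+h^2|g|^2+|\mathsf n|^2)$, with $C$ independent of $K$. Also $|Bv\cdot g|\le\frac A4|v|^2+2|g|^2/K^2$, so $W$ has the stated size.

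If $b<Kh$, then $q\asymp1$. Take $A=1$ and $B=-h/2+c_2b/h$, with $c_2$ small, so that $|B|$ is small. The first two terms sum to at most $-b|v|^2/2-c_2b|g|^2$. The cross term is at most $b|v|^2/8+2bB^2|g|^2$, and $2B^2\le c_2/4$. The Hessian term is at most $Cc_2b|v'|^2$. By (8),
$$|\mathsf e|\le C(h^3\theta|v^\circ|^3+h^2|\mathsf n|^2)\le C\sqrt{c_1}\,b|v^\circ|^2+C|\mathsf n|^2.$$

For small $c_1$, the bound $L\le CTW\le Cc_1$ gives $w\in\mathcal O$ and hence $U\le C|g|^2$. In both cases we obtain
$$W'\le W-crQ+Cr+\mathsf n\cdot\mathsf m+Cq^2|\mathsf n|^2,\qquad|\mathsf m|^2\le Cq^2Q.$$
The control contributes at most $Cr\sqrt Q$, which is absorbed. Taking expectations gives the first part of (9).

Since $N$ is centered and sub-Gaussian, Cauchy–Schwarz gives
$$\mathbb E\exp\big(\alpha\sqrt b\,N\cdot\mathsf m+C\alpha r|N|^2\big)\le\exp(C\alpha^2rQ+Cr).$$
For small $\alpha$ this yields $\mathbb E_ke^{\alpha W'}\le e^{\alpha W+r(C-cQ)}$. The second part of (9) follows because $W\le CQ$. Optional stopping gives (10). ∎

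## B Steering along the manifold

Let $y_k=\Phi(w_k)$, with $w_{-1}=w_0-\delta v_0$. Define
$$\tilde Y_k=y_k+\tfrac\beta b(y_k-y_{k-1}),\qquad Y_k=\Phi(\tilde Y_k).$$
This function of the state anticipates the remaining free flight. Similar variables appear in Cowsik et al. (2022) and Wang et al. (2024).

Consider controls $u_k=\delta\tilde u_k$ determined before step $k$, with $|\tilde u_k|\le\Lambda$, where $\Lambda\ge1$ and $\lambda\Lambda^2\le1$. They satisfy the hypothesis of Lemma A.2. Fix a small $c_3\le c_1/2$, and let $\mathsf T$ be the first time that $\lambda^2W_k>c_3$. If $W_0\le R$ and $n\le2\tau_2$, then (8)–(10) give
$$\mathbb P(\mathsf T\le n)\le C_R\lambda^{-2}e^{-c/\lambda^2},\qquad\sum_{k<n}\mathbb E[Q_k;\,k<\mathsf T]\le C(n+R/r).\tag{13}$$

**Lemma B.1.** *For $k<\mathsf T$ we have $|Y_k-w_k|\le C\lambda\sqrt{W_k}$ and*
$$Y_{k+1}-Y_k=\Pi_k\big(\sqrt a\,N_k+a\tilde u_k\big)+O\big(a(Q_k+|N_k|^4)\big),\tag{14}$$
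*where $\Pi_k=\partial\Phi(\tilde Y_k)\partial\Phi(w_k)=P_L(Y_k)+O(\lambda\sqrt{W_k})$.*

*Proof.* We have $|w_k-y_k|\le C\theta\sqrt{W_k}$ and $|\tilde Y_k-y_k|\le C\ell|v_k|\le C\lambda\sqrt{W_k}$. This gives the bounds on $Y_k$ and $\Pi_k$. By (6),
$$\tilde Y_{k+1}-\tilde Y_k=\frac{(y_{k+1}-y_k)-\beta(y_k-y_{k-1})}b=\ell\,\partial\Phi(w_k)(v_{k+1}-\beta v_k)+O\big(a(|v_k|^2+|v_{k+1}|^2)\big).$$
Insert (7). The force contributes $\ell h|\partial\Phi\,g|\le CaU$. Now apply (6) at $\tilde Y_k$, using $aQ_k\le C$ and $a\Lambda^2\le1$. ∎

**Lemma B.2.** *For each $R$ there are $\lambda_0,R'>0$ with the following property. Let $\lambda\le\lambda_0$, and run two chains with the same noise from states with $W\le R$. There are a control of bounded cost on the second chain and a deterministic time $k\le\tau_2$ such that, with probability at least $1/2$,*
$$W_k\le R',\qquad W_k'\le R',\qquad|w_k-w_k'|\le R'\lambda.$$

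*Proof.* Primes now denote the second chain. Let $d_\Gamma$ be the geodesic distance, and let $\mathsf c:[0,1]\to\Gamma$ be a measurably chosen minimizing geodesic from $y$ to $y'$. Whenever $y+e$ and $y'+e'$ lie in $\Gamma$,
$$d_\Gamma^2(y+e,y'+e')\le d_\Gamma^2(y,y')-2\dot{\mathsf c}(0)\cdot e+2\dot{\mathsf c}(1)\cdot e'+C(|e|^2+|e'|^2).\tag{15}$$
For small $e,e'$, this follows by expanding the energy of the path $\Phi(\mathsf c(t)+(1-t)e+te')$. Otherwise it is trivial.

Set $\varrho=(|y'-y|^2+\lambda^2)^{1/2}$ and $F=\varrho+Kd_\Gamma^2$. Let $\mathsf t=\dot{\mathsf c}(1)/d_\Gamma$ be the unit tangent at $y'$. For a large constant $K$,
$$\mathsf t\cdot\big((y'-y)/\varrho+2K\dot{\mathsf c}(1)\big)\ge1/3\qquad\text{whenever }|y'-y|\ge\lambda.$$
Indeed, $\mathsf t\cdot(y'-y)\ge|y'-y|/2$ near the diagonal, and the second term dominates elsewhere. Apply the control $\tilde u_k=-\Lambda\mathsf t(Y_k,Y_k')$ when $|Y_k'-Y_k|\ge\lambda$, and zero otherwise. Its cost over $n=\lceil\tau_2\rceil$ steps is at most $C\Lambda^2$.

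Let $\mathsf T$ be the earlier of the two stopping times. Changing $y'-y$ by $e$ increases $\varrho$ by at most $\big((y'-y)\cdot e+|e|^2/2\big)/\varrho$. Use this for the main terms of (14), and use the Lipschitz property of $\varrho$ for the remainders. The quadratic terms are controlled by $a^2\Lambda^2/\varrho\le a$ and by
$$\mathbb E_k|\Pi_k'N_k'-\Pi_kN_k|^2\le C\varrho^2(W_k+W_k'),$$
which follows from Assumption 3.2 and Lemma B.1. Together with (15), this gives for $k<\mathsf T$
$$\mathbb E_kF_{k+1}-F_k\le Ca(Q_k+Q_k')-\tfrac{a\Lambda}3\mathbf 1\{|Y_k'-Y_k|\ge\lambda\},$$
with $C$ independent of $\Lambda$. Sum over $k$ and use (13):
$$\frac1n\sum_{k<n}\mathbb P\big(k<\mathsf T,\ |Y_k'-Y_k|\ge\lambda\big)\le C_R/\Lambda.$$
Likewise, the average of $\mathbb P(k<\mathsf T,\ W_k+W_k'>R'')$ is at most $C_R/R''$. Choose $\Lambda$ and $R''$ large, and then $\lambda_0$ small. These two averages and $\mathbb P(\mathsf T\le n)$ then sum to at most $1/2$. Some $k<n$ therefore has the required property, by Lemma B.1. ∎

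## C Local overlap and the overdamped case

**Proposition C.1.** *For each $R$ there are $c_0,C,p>0$ such that the following holds for admissible hyperparameters. If two initial states have $W\le R$ and $|w_0-w_0'|\le R\lambda$, then their laws have overlap at least $p$ at all times $k\ge C/r$.*

*Proof when $b\ge h$.* Here $\lambda=\theta$ and $r=h^2/b$. Let $n=\lceil2/r\rceil$. Apply the control $hg(w_k)+\sqrt b\,(G_k(w_0)-G_k(w_k))$ to the first chain. It becomes
$$v_{k+1}=\beta v_k+\sqrt b\,\big(G_k(w_0)+s\xi_k\big).$$
For $k\le n$ we get $\mathbb E|w_k-w_0|^2\le C(\ell^2|v_0|^2+ak)\le C\theta^2$, and so $\mathbb E|g(w_k)|^2\le C$. The cost is at most $Cn(r+\theta^2)\le C(1+\epsilon^2)$.

On the second chain, cancel the force and freeze $G_k$ at the same point $w_0$. Add the control $\Delta_{k+1}-\beta\Delta_k$, where
$$\Delta_k=\big(1-\tfrac kn\big)\big(\beta^k(v_0'-v_0)+\tfrac kn\,e\big).$$
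Then $v_k'=v_k+\Delta_k$. Choose the vector $e$ so that $w_0'-w_0+\delta\sum_{k=1}^n\Delta_k=0$. This gives $|e|\le C\theta/(\delta n)\le Cq$ and $|w_k'-w_k|\le C\theta$. The added cost is at most $C(q^4|v_0'-v_0|^2+nq^2b)\le C$. The two controlled chains coincide at time $n$, so Lemma A.1 applies. ∎

## D Local overlap in the underdamped case

We now prove Proposition C.1 for $b\le h$. Here $r=b$ and $\lambda=\ell\ge\theta$. Put $\bar\ell=\min(1,\ell)$, $n_1=\lceil1/b\rceil$ and $y_*=\Phi(w_0)$. Both runs use the same $y_*$.

### D.1 The comparison chain

Let $\tilde\Phi$ be smooth, compactly supported and equal to $\Phi$ near $\Gamma$. Define
$$V=U+\frac{|\tilde\Phi-y_*|^2}{2\ell^2},\qquad\hat g=\theta\nabla V,\qquad p=v-\tfrac h2\hat g,\qquad E=\tfrac12|p|^2+V-\tfrac{h^2}8|\hat g|^2.$$
The nonnegative function $\theta^2V$ has bounded second and third derivatives. Hence $|\hat g|^2\le CV$ and $E\asymp|p|^2+V$. The probability measure $\mu=Z^{-1}e^{-E}dw\,dp$ is the product of a measure $\bar\mu(dw)$ and the standard Gaussian in $p$. Its normalization is $Z\asymp\theta^{D-M}\bar\ell^M$.

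Let $\Sigma(w)=\operatorname{Cov}G_k(w)$. Step $k$ of the comparison chain consists of two kicks and a leapfrog move:
$$\begin{aligned}&\text{(K1)}&&p\leftarrow(I-b\Sigma(w))^{1/2}p+\sqrt b\,G_k(w),\\&\text{(K2)}&&p\leftarrow(1-bs^2)^{1/2}p+s\sqrt b\,\xi_k,\\&\text{(S)}&&v'=p-\tfrac h2\hat g(w),\qquad w'=w+\delta v',\qquad p'=v'-\tfrac h2\hat g(w').\end{aligned}$$
This is (7) with a control satisfying $|u_k|\le Cb(\sqrt E+\Xi_k)$, because $h|\hat g-g|\le Cb\sqrt V$. Together the kicks send $p$ to $\mathsf M(w)p+\sqrt b\,\tilde N_k$. Here $\mathsf M=I+O(b)$, $\|\mathsf M\|^2\le1-bs^2$, and $\tilde N_k$ is centered and sub-Gaussian.

Let $X_k=(w_k,p_k)$ be the state just after (K2). It determines $(w_{k+1},v_{k+1})$. Put $\varepsilon_*=\max(h,T_*)$ and $R_0=\varepsilon_*^{-1/4}$. Let $\mathsf K$ be the first $k$ with $E(X_k)>R_0$, and switch the control off after that step.

Let $\rho_k$ be the law of $X_k$ restricted to $\{\mathsf K\ge k\}$. It lives within $C\theta^{3/4}$ of $\Gamma$. For $k\ge1$ it has a Lebesgue density, also written $\rho_k$. Set
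$$f_k=\frac{d\rho_k}{d\mu},\qquad\mathcal H_k=\int f_k\log(1+f_k)\,d\mu,\qquad J_k=\int|\nabla_pf_k|\,d\mu.$$
The quantities $J_k$ and $\|\nabla_p\rho_k\|_1$ differ by at most $\rho_k(|p|)$.

**Lemma D.1.** *For a small $\alpha>0$ and $\vartheta=C\varepsilon_*^{1/8}$,*
$$\mathbb Ee^{\alpha E(X_{k\wedge\mathsf K})}\le e^{Cbk}\,\mathbb Ee^{\alpha E(X_0)},\tag{16}$$
$$\sup f_{k+1}\le(1+\vartheta b)\sup f_k,\qquad\mathcal H_{k+1}\le\mathcal H_k+\vartheta b-cbJ_{k+1}^2.\tag{17}$$

*Proof.* The map (S) preserves volume. It changes $E$ by $V'-V-\frac h2v'\cdot(\hat g+\hat g')$. On $\{E\le R_0\}$ this is at most $Ch^3\theta R_0^{3/2}\le Cb\varepsilon_*^{1/8}$ in absolute value, as in (11). The kicks increase $|p|^2/2$ by at most
$$-\tfrac12bs^2|p|^2+\sqrt b\,\mathsf Mp\cdot\tilde N+\tfrac b2|\tilde N|^2.$$
So (16) follows as in Lemma A.2.

Let $\mathcal K$ be the kernel that discards $\{E>R_0\}$ and then applies (S) and (K1). We claim that $\mu\mathcal K\le(1+\vartheta b)\mu$. The image of the standard Gaussian under (K1) has density, relative to that Gaussian,
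$$\mathbb E\exp\Big(\sqrt b\,p\cdot G-\tfrac b2\big(p\cdot\Sigma p+|G|^2-\operatorname{tr}\Sigma\big)+O\big(b^{3/2}(1+|p|+|G|)^2\big)\Big).$$
On expanding, the terms of order $\sqrt b$ and $b$ cancel. For $|p|\le3\sqrt{R_0}$ the result is $1+O(b^{3/2}R_0^{3/2})=1+O(b\varepsilon_*^{1/8})$. The retained inputs have momentum at most $2\sqrt{R_0}$, so an output with $|p|>3\sqrt{R_0}$ requires $\sqrt b|G|\ge|p|/3$. The output density there is at most $Ce^{-c|p|^2/b}$, which is below the Gaussian density. This proves the claim. Since (K2) preserves $\mu$, the first part of (17) follows.

The function $x\log(1+x/y)$ is nonnegative, jointly convex and homogeneous of degree one. Its integral therefore decreases when $\mathcal K$ is applied to both $\rho_k$ and $\mu$. Replacing $\mu\mathcal K$ by $\mu$ adds at most $\vartheta b$.

Finally, (K2) is the Ornstein–Uhlenbeck semigroup at a time at least $bs^2/2$. Along it, $\mathcal H$ decreases at rate at least
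$$\int\frac{|\nabla_pf|^2}{1+f}\,d\mu\ge\frac12\Big(\int|\nabla_pf|\,d\mu\Big)^2,$$
and $\int|\nabla_pf|\,d\mu$ is nonincreasing. This gives the second part of (17). ∎

### D.2 From velocity to position

Fix finitely many charts $\varphi_i$ of $\Gamma$ and a subordinate partition of unity $\chi_i$. Extend both to smooth compactly supported functions on $\mathbb R^D$ that are constant along normal fibers near $\Gamma$, with $\varphi_i$ a submersion on $\operatorname{supp}\chi_i$. We observe the position through the following maps $\Psi$, with weights $\chi$ and step sizes $d$.

| Scale | $\Psi$ | $\chi$ | $d$ |
|---|---|---|---|
| fine | $w/\theta$ | $1$ | $h$ |
| coarse | $\varphi_i(w)/\bar\ell$ | $\chi_i$ | $\delta/\bar\ell=\max(\delta,b)$ |

In all cases $b\le d\le h$. Let $\nu_k$ be the image of $\chi\rho_k$ under $\Psi$. Let $\kappa_t$ be a standard even mollifier supported in the ball of radius $t$. Define $\omega_k(t)$ as the sum of $\|\nu_k-\nu_k*\kappa_t\|_1$ over all these observations.

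**Lemma D.2.** *Let $1\le n\le n_1$. Let $I$ be an interval of $2n$ positive times on which $\rho_j(e^{\alpha E})\le C$, and let $I_+$ be its second half. Then for all $t\in(0,1]$,*
$$\operatorname*{avg}_{k\in I_+}\omega_k(t)\le C\mathcal B\,t^{1/5},\qquad\text{where }\mathcal B=\frac1{nb}+\operatorname*{avg}_{j\in I}J_j.$$

*Proof.* For each observation, $\delta h|\partial\Psi\,\hat g|\le Cd^2(1+V)$. At the coarse scale this uses (6), which bounds the left side by $Cd(\delta U+b\sqrt V)$. Taylor's formula then shows that, before $\mathsf K$,
$$\begin{aligned}\Psi(w_{j+1})-\Psi(w_j)&=\delta\,\partial\Psi(w_j)p_j+O(d^2),\\\Psi(w_{i+1})-2\Psi(w_i)+\Psi(w_{i-1})&=\delta\sqrt b\,\partial\Psi(w_i)\tilde N_i+O(d^2),\end{aligned}$$
with errors measured in expectation. The noise terms are martingale differences of size $d\sqrt b\le d^{3/2}$.

Take $k\in I_+$ and $j=k-m$, with $1\le m\le n$ and $md\le1$. Summing twice gives
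$$\mathbb E\big[\,|\Psi(w_k)-\Psi(w_j)-m\delta\,\partial\Psi(w_j)p_j|\,;\ \mathsf K\ge k\big]\le C(md)^{3/2}.$$
Let $\nu^\circ$ be the image of $\chi\rho_j$ under $(w,p)\mapsto\Psi(w)+m\delta\,\partial\Psi(w)p$. The weight $\chi$ changes by $O(md)$ over $m$ steps, so
$$\|(\nu_k-\nu^\circ)*\kappa_t\|_1\le C(md)^{3/2}/t+Cmd+\mathbb P(j\le\mathsf K<k).$$
Translating $\nu^\circ$ by $e$ amounts to translating $p$, at each $w$, by at most $C|e|/(md)$. Hence
$$\|\nu^\circ-\nu^\circ*\kappa_t\|_1\le C(1+J_j)\,t/(md).$$
For $d^{5/4}\le t\le\min(1,nd)^{5/4}$, choose $m=\lfloor t^{4/5}/d\rfloor$. The last two bounds, used at $t$ and $t/2$, give
$$\|\nu_k*\kappa_t-\nu_k*\kappa_{t/2}\|_1\le C(1+J_{k-m})t^{1/5}+2\mathbb P(k-m\le\mathsf K<k).\tag{18}$$
The probability has average at most $m/n\le t^{4/5}/(nb)$ over $k\in I_+$.

For $t\le d^{5/4}$, use the exact relation $w_k=w_{k-1}+\delta(p_{k-1}-\frac h2\hat g(w_{k-1}))$. At fixed $w$, the set $\{E\le R_0\}$ is a ball in $p$. Restricting a function to a ball does not increase the total mass of its gradient, as one sees by integrating along outward rays. So the gradient of the position marginal of $\rho_k$ has mass at most $C(1+J_{k-1})/\delta$. Integrating by parts with a right inverse of $\partial\Psi$, the gradient of $\nu_k$ has mass at most $C(1+J_{k-1})/d$. Therefore
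$$\|\nu_k-\nu_k*\kappa_t\|_1\le C(1+J_{k-1})\,t/d\le C(1+J_{k-1})\,t^{1/5}.$$

Summing (18) over dyadic scales proves the bound for $t\le\min(1,nd)^{5/4}$. For larger $t$ we have $\mathcal Bt^{1/5}\ge1/2$, and the bound is trivial. ∎

### D.3 Bounded entropy after one friction time

**Lemma D.3.** *Let $n_0$ be the power of $3$ in $(n_1,3n_1]$. From any initial point with $E\le C$, we have $\mathcal H_{n_0}\le C'$.*

*Proof.* By (16), the moment hypothesis of Lemma D.2 holds up to time $3n_1$. We first show that if $t\le1$ and $\mathcal A\subset\mathbb R^{2D}$ has volume at most $Zt^{3D+3}$, then
$$\rho_k(\mathcal A)\le C\big((1+J_k)t+\omega_k(t)\big).\tag{19}$$

Let $\mathcal A_1$ be the set of $w$ whose section of $\mathcal A$ has volume above $t^{D+1}$. Its volume is at most $Zt^{2D+2}$. Mollifying in $p$ at scale $t$ gives
$$\rho_k(\mathcal A)\le C(1+J_k)t+\rho_k(w\in\mathcal A_1).$$
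Let $\mathcal A_2=\{\mathbf 1_{\mathcal A_1}*\kappa_{t\theta}>t\}$. The fine observation gives
$$\rho_k(w\in\mathcal A_1)\le\omega_k(t)+t+\rho_k(w\in\mathcal A_2).$$
A ball of radius $\theta$ centered in $\mathcal A_2$ meets $\mathcal A_1$ in volume at least $ct^{D+1}\theta^D$. So $\mathcal A_2$ is covered by at most $Ct^{D+1}(\bar\ell/\theta)^M$ balls of radius $2\theta$. Its image under each coarse map has volume at most $Ct^{D+1}$. Hence $\rho_k(w\in\mathcal A_2)\le\omega_k(t)+Ct^{D+1-M}$, which proves (19).

Apply (19) to $\mathcal A=\{Z\rho_k>t^{-3D-3}\}$, and use Lemma D.2 with $I=(n,3n]$. The average mass of this set over $I_+$ is at most $\min(1,C\mathcal Bt^{1/5})$. Integrate this tail bound and use $\log(1+f_k)\le E+\log(1+Z\rho_k)$. This bounds the average of $\mathcal H_k$ over $I_+$, and then by (17)
$$\mathcal H_{3n}\le C\log(2+\mathcal B).$$

Since (K2) ends with a Gaussian convolution, $J_k\le C/\sqrt b$. Taking $n=1$ gives $\mathcal H_3\le C\log(1/b)$. For $3\le n\le n_1$, (17) gives $\operatorname{avg}_IJ_j^2\le C(1+\mathcal H_n)/(nb)$, and therefore
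$$\mathcal H_{3n}\le C\log\frac{C(1+\mathcal H_n)}{nb}.$$
By induction, $1+\mathcal H_n\le C''\log(20/(nb))$ for $n=3,9,\dots,n_0$, with a large constant $C''$. Finally, $1\le n_0b\le6$. ∎

### D.4 Equilibration of bounded densities

**Lemma D.4.** *For all $F,\varepsilon>0$ there are $K$ and $c_0$ with the following property. Let two subprobability densities $f_0,f_0'\le F$ evolve as above. At some common time $k\le3Kn_1$, each is within $\varepsilon$ of a constant in $L^1(\mu)$.*

*Proof.* Otherwise there is a sequence of counterexamples with $K\to\infty$ and $K\vartheta\to0$. By (17), $f_k\le2F$ throughout. Also by (17), one of the $K$ blocks of $3n_1$ steps has $\operatorname{avg}(J_k^2+J_k'^2)\le C/K$. Relabel this block as $(0,3n_1]$.

We treat one density; the other is identical. Below, $o(1)$ denotes a bound whose average over the relevant times $k$ tends to zero. By (16), restarted at time $0$, the discarded mass contributes $o(1)$ in total to any polynomial moment. The Gaussian $L^1$ Poincaré inequality gives
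$$\|f_k-\bar f_k\|_{L^1(\mu)}\le CJ_k=o(1),\tag{20}$$
where $\bar f_k(w)$ is the Gaussian average over $p$. Since the densities are bounded, $L^1$ errors tending to zero remain $o(1)$ against polynomial weights in $E$.

*Step 1: force balance.* Let $\sigma\in\{\theta,\bar\ell\}$ and $d=\delta/\sigma$. Consider vector fields with $|\nabla^i\zeta|\le C\sigma^{-i}$ for $i\le2$ and $\sigma|\zeta\cdot\nabla V|\le C(1+V)$. Put
$$\mathcal D\zeta=\sigma(\operatorname{div}\zeta-\zeta\cdot\nabla V).$$
The move (S) changes the observable $p\cdot\zeta(w)$ by
$$\delta\,p\cdot(\nabla\zeta)p-\tfrac\delta2\big[(\zeta\cdot\nabla V)(w)+(\zeta\cdot\nabla V)(w')\big]+O\big(dh(1+E)^2\big).$$
Gaussian integration by parts gives $|\rho_j(p\cdot\zeta)|\le CJ_j$. For the same reason, the kicks change the mean of this observable by $\rho_{j+1}\big(\zeta\cdot(I-\mathsf M^{-1})p\big)=O(bJ_{j+1})$.

Fix $t_0\in(0,1)$ and let $m=\lceil t_0/d\rceil\le n_1$. Sum over $m$ steps, divide by $md$, and use (20) to average out $p$. For $k\in(n_1,3n_1]$ we obtain
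$$\sup_\zeta\Big|\frac1m\sum_{j=k-m}^{k-1}\rho_j(\mathcal D\zeta)\Big|=o(1).\tag{21}$$
Also, if $\phi(w)$ is bounded and $C/\sigma$-Lipschitz, then throughout this window
$$|\rho_j(\phi)-\rho_k(\phi)|\le Ct_0+o(1).\tag{22}$$

*Step 2: transverse directions.* Let $\Gamma_R$ be the geodesic ball of radius $R\bar\ell$ about $y_*$. Let $\Omega_R$ be the union of the normal discs of radius $R\theta$ over $\Gamma_R$. As $R\to\infty$, $\bar\mu(\Omega_R)\to1$ uniformly along the sequence. Within distance $\theta$ of $\Omega_R$, the functions $\theta^i\nabla^iV$ are bounded for $i\le2$.

Fix $t\in(0,1]$ and take $\zeta=e^V(\kappa_{t\theta}*\zeta_1)$, where $\zeta_1$ is any field supported in $\Omega_R$ with $|\zeta_1|\le1$. Then $\mathcal D\zeta=\theta e^V\operatorname{div}(\kappa_{t\theta}*\zeta_1)$ is bounded and $C/\theta$-Lipschitz. Since $t_0$ is arbitrary, (21) and (22) give $\rho_k(\mathcal D\zeta)=o(1)$ uniformly in $\zeta_1$. On the region concerned, the density of $\bar\mu$ is a constant times $e^{-V}(1+O(h^2))$. By duality,
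$$Z^{-1}\int_{\Omega_R}\theta\,|\nabla(\bar f_k*\kappa_{t\theta})|\,dw=o(1).$$
The logarithm of that density is $C_R/\theta$-Lipschitz there, so also
$$Z^{-1}\int_{\Omega_R}|\bar f_k-\bar f_k*\kappa_{t\theta}|\,dw\le C_R(\omega_k(t)+t).$$
By Lemma D.2 with $n=n_1$, the right side has average at most $C_Rt^{1/5}$.

Apply the Poincaré inequality on each normal disc. Then let $t\to0$ and $R\to\infty$. We find that $\bar f_k$ is $o(1)$-close to a function of $\Phi(w)$, and hence to its conditional expectation $\hat f_k\circ\Phi$:
$$\|\bar f_k-\hat f_k\circ\Phi\|_{L^1(\bar\mu)}=o(1),\qquad k\in(n_1,3n_1].\tag{23}$$

*Step 3: longitudinal directions.* Write $w=y+\theta z$ with $y=\Phi(w)$. Under $\bar\mu$, Laplace's method shows that $z$ given $y\in\Gamma_R$ converges to $\mathcal N(0,H(y)^\dagger)$, with all moments. The law of $y$ is $o(1)$-close in total variation to the probability density
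$$\mathfrak m(y)\propto e^{-|y-y_*|^2/2\ell^2}\big(\det{}'H(y)\big)^{-1/2}.$$
Let $\zeta_0$ be a tangent field supported in $\Gamma_R$, with $|\nabla^i\zeta_0|\le C\bar\ell^{-i}$ for $i\le2$. Take $\zeta=\zeta_0\circ\Phi$, cut off away from $\Gamma$. Then
$$\mathcal D\zeta=\bar\ell\Big(\operatorname{div}_\Gamma\zeta_0-\tfrac12z\cdot(\partial_{\zeta_0}H)z-\frac{\zeta_0\cdot(y-y_*)}{\ell^2}\Big)+O\big(\theta(1+|z|)^3\big).$$
Since $\operatorname{tr}(H^\dagger\partial H)=\partial\log\det'H$, the conditional mean of this expression given $y$ is $\phi(y)+o(1)$, where $\phi=\bar\ell\,\mathfrak m^{-1}\operatorname{div}_\Gamma(\mathfrak m\zeta_0)$. The function $\phi$ is bounded and $C/\bar\ell$-Lipschitz. Combining (21), (23) and (22), for $k\in(2n_1,3n_1]$ we get
$$\sup_{\zeta_0}\Big|\int_\Gamma\hat f_k\,\bar\ell\operatorname{div}_\Gamma(\mathfrak m\zeta_0)\,d\mathrm{vol}\Big|=o(1).$$

On every ball of radius $c\bar\ell$ in $\Gamma_R$, some $\chi_i$ is bounded below. Work in the corresponding coordinates $\varphi_i/\bar\ell$, where $\mathfrak m\,d\mathrm{vol}$ has a uniformly smooth density bounded above and below. Take $\zeta_0$ to be a mollified bounded field divided by this density. As in Step 2, the gradient of the mollified $\hat f_k$ is $o(1)$ in $L^1$. The coarse part of Lemma D.2 removes the mollification.

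So $\hat f_k$ is $o(1)$-close to a constant on each concentric ball of half the radius. A bounded number of such overlapping balls cover the connected set $\Gamma_{R-1}$, so the constants agree up to $o(1)$. Let $R\to\infty$ and use (20) and (23). Both densities are then $o(1)$-close to constants on average over the same times, a contradiction. ∎

### D.5 Proof of Proposition C.1 when $b\le h$

Both initial states have $E\le C_R$. By Lemma D.3 there is a constant $F$ with $\rho_{n_0}(f_{n_0}>F)\le1/4$ for both runs. Keep only the part where $f_{n_0}\le F$, and apply Lemma D.4 with $\varepsilon=1/12$.

The total time is at most $(3K+3)n_1$. By (16) the controls have bounded cost, and the mass discarded at $\mathsf K$ is at most $Ce^{CK-\alpha R_0}\le1/4$ for small $c_0$. At a common time, the two controlled laws therefore dominate measures of mass at least $1/2$, each within $1/12$ of a multiple of $\mu$. Their overlap is at least $1/4$. Lemma A.1 completes the proof. ∎

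## E Proof of Theorem 3.4

**Upper bound.** Fix $R$. We claim that any two states with $W\le R$ have overlap at least some $p>0$ after $n=\lceil C\tau\rceil$ steps. If $\lambda\le\lambda_0$, apply Lemma B.2, continue without control using Proposition C.1, and remove the control by Lemma A.1. If $\lambda>\lambda_0$, then $|w_0-w_0'|\le C\lambda/\lambda_0$, and Proposition C.1 applies directly.

We finish as in Hairer and Mattingly (2011). Say that a run *escapes* when $W>c_1/T_*$. By (9), after enlarging $n$ by a constant factor,
$$\mathbb E[W_n;\text{ no escape}]\le W_0/2+C_2,$$
where $C_2$ does not depend on $R$ or $n$. Take $R=8C_2$.

Couple two runs in blocks of $n$ steps, using a maximal coupling of the endpoints of each block. Consider $1+\frac p{4C_2}(W+W')$, set to zero once the runs meet or one escapes. Its expectation contracts by a fixed factor in each block. This follows from the overlap when $W+W'\le R$, and from the drift otherwise.

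By (8) and (10), the probability of escape within $C\tau/T_*$ steps is at most $Ce^{-c/T_*}$. Without escape, the chain stays in $\mathcal O$ and agrees with the original one. This proves (4) for $k\le\tau/T_*$. Total variation distance is nonincreasing in $k$, so (4) holds for all $k$ after adjusting constants. The upper bound in (3) follows.

**Lower bound.** Let $\lambda_1$ be a small constant.

Suppose $\lambda\le\lambda_1$, so that $\tau_2\ge\tau_1$. Start at rest from either of two fixed distinct points of $\Gamma$. By (13) and (14),
$$\mathbb E|Y_{k\wedge\mathsf T}-Y_0|\le C\big(\sqrt{ak}+ak+\lambda^2\big).$$
For $k\le c\tau_2$, this and $\mathbb P(\mathsf T\le k)$ are as small as we wish. Each run stays near its starting point, so the two laws are at distance at least $1/2$.

Suppose $\lambda>\lambda_1$. For small $c_0$ we have $\ell>\lambda_1>\theta$. Hence $b<h$ and $\tau_2=\tau_1/\ell^2\le C\tau_1$. Before escape, all terms of (12) except $\mathsf n\cdot\mathsf m$ are $O(bQ+|\mathsf n|^2)$, and $Q\asymp W$. The chain stopped at escape therefore satisfies
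$$\mathbb E|W_k-W_0|\le C\big(\sqrt{bk}+bk\big).$$
Start on $\Gamma$ with $v=0$ or with $|v|^2=2$, so that $W_0$ is $1$ or $2$. Escape is unlikely by (10). For $k\le c\tau_1$, the two laws are again at distance at least $1/2$. ∎

## F The limiting law under label noise

**Proof of Theorem 3.6.** The hypotheses say that $h$, $b/h$ and $\ell$ tend to zero. Thus $T_*\to0$ and
$$1/k\ll a\ll\delta\ll b\ll h.$$
By (9), $e^{\alpha W_j}$ has bounded expectation before escape. For small $c$, escape before time $2k$ contributes $o(1)$ to every polynomial moment of the stopped chain. By (4) and the Markov property, the laws at all times in $[k,2k]$ differ by $o(1)$ in total variation. It is therefore enough to identify their average.

Write $w=y+\theta z$ with $y=\Phi(w)$, and take a subsequential limit of the averaged law of $(y,z,v)$. Let $\nu$ be the law of $y$. Let $\mathsf Z(y)$ and $\mathsf V(y)$ be the conditional means of $zz^\top$ and $vv^\top$.

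By telescoping, any observable of polynomial growth has average expected increment $O(1/k)=o(a)$. Up to polynomial factors in the errors, one step is
$$y'=y+O(\delta),\qquad v'=\beta v-hHz+\sqrt b\,N+O(\delta),\qquad z'=z+hP_Tv'+O(\delta),$$
with $\operatorname{Cov}N=H+s^2I+O(\theta)$. We apply this to three observables, each multiplied by an arbitrary smooth function of $y$.

1. Take $zv^\top$ and divide by $h$. This gives $P_T\mathsf V=\mathsf ZH$. Hence $P_T\mathsf VP_L=0$. Also $\mathsf ZH=P_T\mathsf VP_T$ is symmetric, so $\mathsf Z$ commutes with $H$.
2. Take $P_Lvv^\top P_L$ and divide by $b$. This gives $P_L\mathsf VP_L=\frac{s^2}2P_L$.
3. For $i\ge1$, take $v\cdot H^iv-h\,v\cdot H^{i+1}z+z\cdot H^{i+1}z$. At fixed $y$, it is exactly conserved by the map $v'=v-hHz$, $z'=z+hP_Tv'$. Dividing by $b$ gives $2\operatorname{tr}(H^i\mathsf V)=\operatorname{tr}\big(H^i(H+s^2I)\big)$.

Thus, for $\nu$-almost every $y$, the matrix $\mathsf Z$ is block diagonal on the eigenspaces of $H$. Each block has the same trace as the corresponding block of $\mathsf Z_0=\frac12(P_T+s^2H^\dagger)$.

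Next let $\phi$ be smooth on $\Gamma$, and put $\tilde\phi=\phi\circ\Phi$. Expanding as in Lemma B.1, the observable $\phi(y_j)+\frac\beta b(\phi(y_j)-\phi(y_{j-1}))$ has expected increment
$$a\big(v\cdot\nabla^2\tilde\phi\,v-\tfrac12z\cdot(\partial_{\nabla\phi}H)z\big)+o(a).$$
On $\Gamma$, the normal block of $\nabla^2\tilde\phi$ vanishes, and its tangential block is the Riemannian Hessian of $\phi$. Therefore
$$\int_\Gamma\big(s^2\Delta_\Gamma\phi-\operatorname{tr}(\mathsf Z\,\partial_{\nabla\phi}H)\big)\,d\nu=0.\tag{24}$$
So $\Delta_\Gamma\nu$ is the divergence of a finite vector measure. The gradient of the Green function of $\Gamma$ is integrable, so $\nu$ is absolutely continuous.

The ordered eigenvalues of $H$ are Lipschitz, hence all differentiable at almost every $y$. At such a point, equal eigenvalues have equal gradients, since their nonnegative difference attains a minimum there. By first-order perturbation theory, each tangential derivative $\partial H$, compressed to an eigenspace, is then a scalar. Consequently, $\nu$-almost everywhere,
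$$\operatorname{tr}(\mathsf Z\,\partial H)=\operatorname{tr}(\mathsf Z_0\,\partial H)=\tfrac12\,\partial\big(\operatorname{tr}H+s^2\log\det{}'H\big).$$
Equation (24) is now the stationarity equation of a smooth reversible diffusion on a compact connected manifold. Its unique probability solution is (5). ∎

**Proof of Corollary 3.7.** As $s\to0$, the measure $\nu_s$ concentrates on the global minimizers of $\operatorname{tr}H$. Fix $s$ so that their open $\varepsilon$-neighborhood has mass above $1-\varepsilon/2$.

Suppose no choice of $C_0,C_1,\eta_0$ works. Then for every integer $i\ge2$ there is a counterexample with $C_0=i$, $C_1=i^3$ and $\eta\le i^{-12}$. Along this sequence $\ell=i^{-3/2}$, $b/h\le1/i$, $k/\tau\sim i$ and $T_*\le2i^{-5}$. Theorem 3.6 applies and gives a contradiction. ∎
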